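# Sharp Identification Horizons for Quasi-Deterministic POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quasi-deterministic POMDP (QDET-POMDP) combines deterministic transitions with noisy observations. Besse and Chaib-draa bounded the time its belief needs to concentrate on one state. We determine the worst case of this convergence over all dynamics, priors and policies. For enough-observable models we obtain the exact worst-case error at every horizon, even when transitions may fail. For models with $\mu$ variables of $d$ values each, we prove a sharp threshold of order $\mu(\ln^2\mu+\ln\log_2 d)$, with exact leading constants. For any sensor that identifies a motionless state in $K$ readings, $O(K\ln\ln|\mathcal S|)$ steps identify a moving one, and the double logarithm is necessary. Consequently, planning with two state variables to a small constant accuracy takes time $N^{\Theta(\log\log N)}$ under Gap-ETH.

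**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and statistics—*Markov processes*

**General Terms:** Theory, Algorithms

**Keywords:** partial observability, determinism, belief convergence

## 1. INTRODUCTION

A planner that knows its initial state and the effect of each action has no need of sensors. When the initial state is hidden, it must instead reason about beliefs, and planning in partially observable Markov decision processes (POMDPs) is PSPACE-hard in general [11]. Deterministic actions, however, create no new uncertainty. Once the state has been identified, the rest of the problem is classical planning. The cost of planning thus depends on how long identification takes.

Besse and Chaib-draa [1] studied this time for QDET-POMDPs. Their main theorem concerns a sensor that reports the state correctly with probability at least $\theta>1/2$. It says that the belief is nearly deterministic once somewhat more than half of the reports are correct. Its derivation treats the prior and the errors as uniform, and the transitions as permutations. They state an extension to factored states and leave stochastic transitions as future work.

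Several other lines of work bear on the question. Chen *et al.* [2] identify a latent MDP by comparing the candidates in pairs, which takes a horizon logarithmic in their number. Golowich *et al.* [6] prove filter stability, with horizons logarithmic in $|\mathcal S|$, and quasi-polynomial planning for observable POMDPs. Dobson *et al.* [4] extend the planning result to sensors that decode the state from one reading with constant probability. Neither of these last two conditions holds for large factored models, which have far fewer observations than states. Khasminskii and Zeitouni [9] show that a *fixed* chain that switches at a small rate $\eta$ has filtering error of order $\eta\ln(1/\eta)$, and compute the constant. Fijalkow *et al.* [5] show that reachability values can be approximated in a class containing QDET-POMDPs.

We replace the bounds of [1] by matching upper and lower bounds that need none of its simplifications. Theorem 1 gives the exact answer for enough-observable models, including stochastic transitions. Theorem 4 gives the sharp threshold for factored models. Theorem 6 covers arbitrary sensors and, for a given $K$, reduces the $\ln|\mathcal S|$ of pairwise comparison to $\ln\ln|\mathcal S|$.

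Sect. 2 gives examples and Sect. 3 defines the models. Sect. 4 contains the convergence theorems and Sect. 5 their consequences for planning. Sect. 6 compares the bounds with earlier ones, and Sect. 7 discusses their limits. The longer derivations are in the appendices.

## 2. EXAMPLES

The following problems illustrate the three kinds of sensors considered below.

**Parcel tracking:** A sorter moves a parcel among bins, and a reader usually reports the right bin. A move occasionally fails.

**Register polling:** A known program updates $\mu$ registers whose initial contents are unknown. At each step a monitor reads one random register through a noisy line. The program may move information from one register to another between readings.

**Bench calibration:** A sensor is known to identify a halted machine in $K$ readings. One wants a guarantee for the running machine.

## 3. MODEL AND VARIANTS

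A POMDP has finite sets $\mathcal S,\mathcal A,\Omega$ of states, actions and observations. The state $s^0$ has law $\boldsymbol b^0$. At step $t\ge1$, a policy chooses $a^t$ from the history. Then $s^t$ is drawn from $\mathcal T(s^{t-1},a^t,\cdot)$ and $z^t$ from $\mathcal O(\cdot,a^t,s^t)$. Policies are taken to be deterministic; our bounds extend to randomized ones by conditioning on the seed. We write $P_s=\mathcal O(\cdot,a,s)$ when the action is understood.

**DEFINITION 1.** *A POMDP has* slip $\eta\in[0,\frac12]$ *if there are maps $f_a:\mathcal S\to\mathcal S$ with $\mathcal T(s,a,f_a(s))\ge1-\eta$ for all $s,a$. It is a* QDET-POMDP *if $\eta=0$.*

The maps $f_a$ may merge states. Throughout, $\theta\in(\frac12,1)$ is fixed and
$$q=1-\theta,\qquad \lambda=\ln(\theta/q),\qquad \Lambda=(2\theta-1)\lambda .$$

**DEFINITION 2.** *A model is:*

- ***enough-observable** if $\Omega=\mathcal S$ and $P_s(s)\ge\theta$ for every state and action;*
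- ***$(\mu,d)$-factored** if $\mathcal S=\{0,\dots,d-1\}^\mu$ and each observation is a pair $(i,y)$, where $i$ is a fresh uniform index and $\Pr(y=s_i\mid i,s,a)\ge\theta$;*
- ***$K$-identifying** if, for each action, some rule returns $s$ with probability at least $3/4$ from $K$ independent draws of $P_s$, for every $s$.*

Wrong reports may depend arbitrarily on the state and the action. The factored class contains the sensor analyzed in [1], which gives probability $\theta/\mu$ to each correct value and spreads the errors uniformly.

### Convergence Criterion

Let $\boldsymbol b^t$ be the law of $s^t$ given the history. The *predicted belief* is the same law before $z^t$ is seen. Put
$$m_t=\max_s\boldsymbol b^t(s),\qquad e_t=\mathrm E[1-m_t].$$
Then $e_t$ is the smallest error probability of any guess of $s^t$. When $\eta=0$ it is nonincreasing, since a guess can be propagated. It controls the criterion of [1] through Markov's inequality:
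$$\Pr(m_k<1-\varepsilon)\le \frac{e_k}{\varepsilon},\qquad \Pr(m_k\ge1-\varepsilon)\le\frac{1-e_k}{1-\varepsilon}.\tag{1}$$

Entropy $H$, mutual information $I$, binary entropy $h$ and binary divergence $\mathrm{kl}$ are in nats. Note that $1-m_t\le-\ln m_t\le H(\boldsymbol b^t)$.

## 4. THEORETICAL ANALYSIS

We treat the three variants in turn.

### 4.1 Enough-Observable models

The worst case is described by a scalar Markov chain $(M_t)$. Given $M_{t-1}$, set
$$p=\max\{\tfrac12,(1-\eta)M_{t-1}\},\qquad u=p\theta+(1-p)q,$$
$$M_t=\begin{cases}p\theta/u&\text{with probability }u,\\ \max\{pq,(1-p)\theta\}/(1-u)&\text{with probability }1-u.\end{cases}$$

**THEOREM 1.** *Consider an enough-observable model with slip $\eta$ under any policy, and let $M_0=m_0$. For every $k\ge1$ and every continuous, convex, nondecreasing $\varphi$ on $[0,1]$,*
$$\mathrm E\,\varphi(m_k)\ge\mathrm E\,\varphi(M_k).$$
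*For every $k$ and $m_0\ge\frac12$, some two-state model and policy give $m_k$ the law of $M_k$. In particular, the largest possible value of $e_k$ is exactly*
$$E_k=\mathrm E[\,1-M_k\mid M_0=\tfrac12\,].$$

PROOF. Let $G\varphi(v)=\mathrm E[\varphi(M_1)\mid M_0=v]$, and first take $\varphi(v)=(v-\tau)_+$ with $\tau\in[0,1]$. The first value of $M_1$ is at least the second, and $\mathrm EM_1=\max\{p,\theta\}$. Hence
$$G\varphi(v)=\max\{0,\ \theta-\tau,\ p-\tau,\ (1-\tau)\theta p-\tau q(1-p)\},\tag{2}$$
where $p=\max\{\frac12,(1-\eta)v\}$. Each term is affine and nondecreasing in $p$. So $G\varphi$ is convex and nondecreasing, and it is constant on $[0,\frac12]$.

Now condition on a history of length $t-1$, with $v=m_{t-1}$. We claim that $\mathrm E(m_t-\tau)_+\ge G\varphi(v)$. Guessing $z^t$ gives $\mathrm Em_t\ge\theta$, which accounts for the first two terms of (2). If $p=\frac12$, then $G\varphi(v)=(\theta-\tau)_+$ and the claim holds.

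Otherwise some state $x$ has predicted probability at least $p$. Guessing $x$ gives $\mathrm Em_t\ge p$, which accounts for the third term. For the fourth,
$$\begin{aligned}\mathrm E(m_t-\tau)_+&\ge\mathrm E[(\boldsymbol b^t(x)-\tau)\mathbf 1_{z^t=x}]\\&=(1-\tau)\Pr(s^t=z^t=x)-\tau\Pr(s^t\ne x,\,z^t=x)\\&\ge(1-\tau)\theta p-\tau q(1-p).\end{aligned}$$

Every admissible $\varphi$ is a uniform limit of constants plus nonnegative combinations of the functions $(v-\tau)_+$. So the claim and the properties of $G\varphi$ hold for all admissible $\varphi$. Iterating gives $\mathrm E\varphi(m_k)\ge G^k\varphi(m_0)\ge G^k\varphi(\frac12)$.

For equality, take two states, $f_a$ the identity, and a sensor that is correct with probability exactly $\theta$. When the likelier state has mass $m$, the policy plays an action that moves it to the other state with probability $\min\{\eta,1-\frac1{2m}\}$ and leaves the other state fixed. The predicted belief is $(p,1-p)$, and Bayes' rule gives the chain $M_t$. Finitely many actions suffice for $k$ steps. □

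The one-step comparison is a form of the classical fact that the binary symmetric channel is the least informative binary channel with a given error. The theorem shows that it survives any number of states, adaptive control and slips.

**COROLLARY 2.** *(a) If $\eta=0$ and $B$ is binomial with parameters $(k,\theta)$, then*
$$E_k=\Pr(B<k/2)+\tfrac12\Pr(B=k/2)\le\tfrac12(4\theta q)^{k/2}.$$
*Hence $k\ge2(2\theta-1)^{-2}\ln\frac1{\varepsilon\delta}$ ensures $\Pr(m_k\ge1-\varepsilon)\ge1-\delta$.*

*(b) As $\eta\to0^+$, $\ \lim_kE_k=(1+o(1))\,\eta\ln(1/\eta)/\Lambda$.*

PROOF. For $\eta=0$ the extremal model tests two equally likely motionless states, so majority vote is optimal. Its error is $\frac12\sum_{z^1,\dots,z^k}\min(P,Q)\le\frac12\sum\sqrt{PQ}=\frac12(4\theta q)^{k/2}$, where $P,Q$ are the two likelihoods. Now use $4\theta q=1-(2\theta-1)^2$ and (1). Part (b) is proved in Appendix A. □

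Part (b) shows that the two-state asymptotics of [9] are the worst case over all state spaces and all policies.

The main theorem of [1] also has a parameter $\nu$, the number of values over which errors spread. Because it always requires more than $k/2$ correct reports, its failure bound decays at rate $2\sqrt{\theta q}$ at best. The true rate is smaller whenever $\nu>1$.

**PROPOSITION 3.** *Let $\nu\ge1$ be an integer. In an enough-observable* QDET-POMDP *with $P_s(z)\le q/\nu$ for all $z\ne s$, every policy has*
$$e_k\le q^k+\binom k2\rho^{\,k-2},\qquad\rho=1-\big(\sqrt\theta-\sqrt{q/\nu}\big)^2\ge q.$$
*No smaller exponential rate holds for all such models.*

PROOF. An observation sequence fixes the actions, and hence one trajectory for each initial state. Weight each trajectory by its joint probability with the observations. Say that it *hits* at time $t$ if its state equals $z^t$.

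For $j\le t$, let $W_j^t$ be the weight at time $t$ of the trajectories whose first hit is at time $j$. These all occupy one state. For $j>t$, let $W^t_j$ be the weight of the trajectories that have not yet hit. At time $k$, guess the state of the heaviest group $j\le k$. The error is at most $q^k+\sum_{i<j\le k}F_{ij}^k$, where
$$F_{ij}^t=\sum_{z^1,\dots,z^t}\sqrt{W_i^tW_j^t}$$
and, for $t\ge j$, only sequences that leave the two groups in different states are counted.

We have $F^0_{ij}=1$. Given the past, step $t$ multiplies the two weights by $P(z^t)$ and $Q(z^t)$, where $P$ and $Q$ have total masses $|P|,|Q|\le1$. We bound $\sum\sqrt{PQ}$.

Let $r=q/\nu$ and $\beta=\sqrt{r/\theta}$. At a point where $P\ge\theta$ and $Q\le r$,
$$2\sqrt{PQ}\le\beta P+Q/\beta\le P+Q-(1-\rho).$$
The same holds with $P$ and $Q$ exchanged, and elsewhere $2\sqrt{PQ}\le P+Q$. There are four cases.

- For $t<i$, we have $P=Q$ and $|P|\le q\le\rho$.
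- For $t\in\{i,j\}$, the sum is at most 1.
- For $i<t<j$, we have $|Q|\le q$, and the state of group $i$ is such a point. The sum is at most $(q+\rho)/2\le\rho$.
- For $t>j$, the two distinct states are such points. The sum is at most $\rho$.

Merged groups never separate, so $F_{ij}^k\le\rho^{k-2}$.

For optimality, take $\nu+1$ equally likely motionless states with $P_s(s)=\theta$ and uniform errors. By Chernoff's theorem and symmetry, the error of testing between two of them has exponential rate $\sum_z\sqrt{P_x(z)P_y(z)}=\rho$. □

### 4.2 Factored models

With several variables, the dynamics can keep moving the remaining uncertainty to where the sensor learns least about it. The next theorem gives the exact cost of this to first order. Define
$$k^\star(\mu,d)=\frac{\mu\ln^2\mu}{2\Lambda}+\frac{\ln\log_2d}{\theta\ln\frac{\mu}{\mu-1}}.$$

**THEOREM 4.** *Fix $\zeta\in(0,1)$, and let $\mu,d\ge2$ vary in any way with $d^\mu\to\infty$. With suprema taken over all $(\mu,d)$-factored* QDET-POMDP*s and all policies,*
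$$\sup e_{\lceil(1+\zeta)k^\star\rceil}\to0,\qquad\sup e_{\lfloor(1-\zeta)k^\star\rfloor}\to1 .$$
*Hence, by (1), for fixed $\varepsilon,\delta\in(0,1)$ the least horizon that guarantees $\Pr(m_k\ge1-\varepsilon)\ge1-\delta$ is $(1+o(1))k^\star$.*

The upper bound rests on two information inequalities. The first is of Fano type. The second plays, for arbitrary alphabets and errors, the role of Mrs. Gerber's lemma [12] for the binary symmetric channel.

**LEMMA 5.** *Let $X,Y$ be finite random variables with $\Pr(Y=x\mid X=x)\ge\theta$ for all $x$.*

*(a) $I(X;Y)\ge\theta H(X)-\ln2$.*

*(b) For $0<\Lambda'<\Lambda$ there is $\alpha_0\in(0,1)$, depending only on $\theta$ and $\Lambda'$, such that for all $0<\alpha\le\alpha_0$,*
$$I(X;Y)\ge\alpha H(X)-\alpha e^{-\Lambda'/\alpha}.$$

PROOF. Let $\pi$ and $Q$ be the laws of $X$ and $Y$. Data processing gives
$$I\ge\sum_x\pi(x)\,\mathrm{kl}\big(\Pr(Y=x\mid X=x)\,\big\|\,Q(x)\big).\tag{3}$$
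Each divergence is at least $\theta\ln(1/Q(x))-\ln2$, so Gibbs' inequality yields (a).

For (b), choose $p_0>0$ so small that $w=q+p_0<\theta$ and $\mathrm{kl}(\theta\|w)\ge\Lambda'$. This is possible because $\mathrm{kl}(\theta\|q)=\Lambda$. Let $x_0$ be a mode of $X$ and let $p=1-\pi(x_0)$. The case $p=0$ is trivial.

Suppose $0<p\le p_0$. Then $\sum_{x\ne x_0}Q(x)\le w$. For $t\ge0$, the derivative of $\mathrm{kl}(\theta\|we^{-t})$ is $(\theta-we^{-t})/(1-we^{-t})\ge\theta-w$. So the divergence in (3) at $x\ne x_0$ is at least $\Lambda'+(\theta-w)\ln(w/Q(x))$. Writing $H'=H(X\mid X\ne x_0)$, Gibbs' inequality gives
$$I\ge p\Lambda'+(\theta-w)pH'.$$
Also $H(X)\le p\ln(e/p)+pH'$. For $\alpha\le\theta-w$ it follows that
$$I-\alpha H(X)\ge p\Lambda'-\alpha p\ln(e/p)\ge-\alpha e^{-\Lambda'/\alpha},$$
the minimum being at $p=e^{-\Lambda'/\alpha}$.

Suppose $p>p_0$. The law of $(X,Y)$ differs from the product of its marginals by at least $p_0(\theta-\frac12)$ on some event. Indeed, one can use $\{X=Y\}$ if $p\ge\frac12$, and $\{X=Y=x_0\}$ otherwise. Pinsker's inequality gives $I\ge c_0:=2p_0^2(\theta-\frac12)^2$. Then (a) gives $\theta H(X)\le(1+\ln2/c_0)I$, which proves (b) for small $\alpha_0$. □

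PROOF OF THEOREM 4. By passing to subsequences, we may assume that either $\mu\to\infty$, or $\mu$ is constant and $d\to\infty$. We prove here the upper bound in the first case. The second case is in Appendix B, and the lower bound is in Appendix C.

Suppose Lemma 5 supplies an inequality $I\ge\alpha H-\beta$. Apply it to each variable under the predicted belief $c$. By data processing and subadditivity of entropy,
$$I(s^t;z^t)\ge\frac1\mu\sum_i\big(\alpha H(s_i^t)-\beta\big)\ge\frac\alpha\mu H(c)-\beta .$$
Determinism gives $H(c)\le H(\boldsymbol b^{t-1})$. Thus $u_t=\mathrm EH(\boldsymbol b^t)/\mu$ satisfies
$$u_t\le(1-\alpha/\mu)\,u_{t-1}+\beta/\mu.\tag{4}$$

Let $u_0\le U$, where $U\ge1$. With $(\alpha,\beta)=(\theta,\ln2)$, we get $u_{t_0}\le1+\ln2/\theta<3$ at time $t_0=\lceil(\mu/\theta)\ln U\rceil$.

Next take $C>3$ so large that $\Lambda'/\ln(C/3)\le\alpha_0$. Put $\Lambda''=(1-1/C)\Lambda'$ and $v_t=\ln(C/u_t)$. (If $u_t$ ever vanishes, there is nothing left to prove.) For $t>t_0$, use (4) with $\alpha=\Lambda'/v_{t-1}$ and $\beta=\alpha u_{t-1}/C$. This gives
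$$u_t\le u_{t-1}\Big(1-\frac{\Lambda''}{\mu v_{t-1}}\Big),\qquad\text{hence}\qquad v_t^2\ge v_{t-1}^2+\frac{2\Lambda''}\mu .$$
In particular $u_t$ stays below 3, so these values of $\alpha$ remain admissible. For all $j\ge0$ we obtain
$$e_{t_0+j}\le C\mu\exp\big(-\sqrt{2\Lambda''j/\mu}\big).\tag{5}$$

Choose $\Lambda'$ and $C$ so that $(1+\zeta/2)\Lambda''>\Lambda$. Take $U=\log_2d$ and $j=\lceil(1+\zeta/2)\mu\ln^2\mu/(2\Lambda)\rceil$. Then (5) tends to 0. Since $\mu\ln\frac\mu{\mu-1}\to1$, eventually $t_0+j\le(1+\zeta)k^\star$. □

The two terms of $k^\star$ correspond to two regimes. While every variable carries much entropy, a correct reading removes a fraction $1/\mu$ of the total. Later the uncertainty can be hidden in sparse binary vectors, where readings are less effective by a logarithmic factor.

### 4.3 General models

The double logarithm does not depend on a product structure.

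**THEOREM 6.** *In a $K$-identifying model with slip $\eta$, every policy satisfies, for all $0\le j\le k$,*
$$e_k\le\sqrt{1+\ln|\mathcal S|}\;e^{-j/(2^{15}K)}+j\eta .$$
*In particular, for $\eta=0$, a horizon $O\big(K\ln\frac{1+\ln|\mathcal S|}{\varepsilon\delta}\big)$ ensures $\Pr(m_k\ge1-\varepsilon)\ge1-\delta$.*

PROOF. Assume first that $\eta=0$ and $j=k$. Let $\Delta(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. Let $I(c)$ be the information that one observation gives about a state of law $c$. We have
$$I(c)\ge\frac{\frac34H(c)-\ln2}K,\qquad\Delta(P_x,P_s)\ge\frac1{8K}\quad(x\ne s).\tag{6}$$
The first bound is Lemma 5(a) with $\theta=\frac34$, since $K$ conditionally independent readings carry information at most $KI(c)$. For the second, the $K$-fold products are at total variation distance at least $\frac12$, so $1-K\Delta\le(1-\Delta)^K\le\sqrt3/2$.

As in [6], we track a square-root potential, although a different one. For a nonnegative vector $w$ with sum $|w|$, let
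$$\Gamma(w)=|w|+\sum_sw_s\ln(|w|/w_s).$$
This function is symmetric, nondecreasing in each coordinate, and does not increase when coordinates are merged. Define
$$\Psi(b)=\min_x\Big(\sqrt{|w|}+\sqrt{\Gamma(w)}\Big),$$
where $w$ is $b$ with coordinate $x$ erased. The minimum is attained at a mode. A deterministic transition cannot increase $\Psi$, since one may erase $f_a(x)$ afterwards.

Consider now an observation. Let $x$ be a mode of the predicted belief, with mass $m=1-p<1$, and let $c$ be that belief conditioned on $s\ne x$. Thus $\Gamma=p(1+H(c))$. Put $Q=\sum_sc(s)P_s$ and $R=mP_x+pQ$. Erasing the same $x$ from the posterior leaves a vector $w'$ with $|w'|=pQ(z)/R(z)$. Therefore
$$\mathrm E\sqrt{|w'|}=\sqrt p\,\big(1-\Delta(Q,R)\big),\qquad\mathrm E\,\Gamma(w')=p\big(1+H(c)-I(c)\big).$$
By Jensen's inequality, neither term of $\Psi$ increases in expectation. We show that one of them decreases.

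*Case 1: $I(c)\ge(1+H(c))/(48K)$.* The second term drops by at least $\sqrt\Gamma/(96K)\ge\Psi/(192K)$.

*Case 2: otherwise.* Then (6) forces $H(c)<2$, so $I(c)<1/(16K)$. The function $\sqrt\Delta$ is a metric, and Kullback–Leibler divergence is at least $2\Delta$. Hence
$$\frac1{8K}\le\sum_sc(s)\Delta(P_x,P_s)\le2\Delta(P_x,Q)+I(c),$$
which gives $\Delta(P_x,Q)\ge1/(32K)$.

Moreover $m\ge p\max c\ge pe^{-2}$, so $m\ge1/9$. From $R-Q=m(P_x-Q)$ and $\sqrt R+\sqrt Q\le2(\sqrt{P_x}+\sqrt Q)$ we get $|\sqrt R-\sqrt Q|\ge\frac m2|\sqrt{P_x}-\sqrt Q|$. Thus $\Delta(Q,R)\ge1/(324\cdot32K)$. Since $\sqrt p\ge\Psi/3$, the first term drops by at least $\Psi/(2^{15}K)$.

In both cases $\Psi$ contracts in expectation by a factor $1-1/(2^{15}K)$. The bound follows from $2(1-\max b)\le\Psi(b)\le2\sqrt{1+\ln|\mathcal S|}$.

In general, condition on the history at time $k-j$. Couple the last $j$ steps with those of the model without slips, under the same policy. The two runs differ with probability at most $j\eta$, so we may use the best guess for the latter model. □

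The order $K\ln\ln|\mathcal S|$ is optimal. For a motionless factored state, a majority vote on one variable fails with probability at most $\big(1-(1-2\sqrt{\theta q})/\mu\big)^K$, by Chernoff's bound. Factored models are thus $K$-identifying with $K=O_\theta(\mu\ln\mu)$. Theorem 4 then requires $\Omega(K\ln\ln|\mathcal S|)$ steps, both for $\mu=2$, where $K$ is constant, and for $d=2$, where $K$ grows.

## 5. COMPLEXITY ANALYSIS

In this section rewards lie in $[0,1]$, the discount $\gamma<1$ is part of the input, and values are multiplied by $1-\gamma$. The model is given by explicit tables of total size $N$.

### 5.1 Upper bound

We use the $k$-QMDP algorithm proposed in [1].

**COROLLARY 7.** *An $\varepsilon$-optimal policy and an $\varepsilon$-approximation of the optimal value of a $K$-identifying* QDET-POMDP *can be computed in time $N^{O(K(\log\log N+\log(1/\varepsilon)))}$, for every $\gamma$.*

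PROOF. By Theorem 6, choose $k$ so that $e_k\le\varepsilon$ under every policy. Revealing the state at time $k$ can only raise the optimal value. This relaxed problem is solved by $k$ exact backups from the optimal MDP values, in time $(|\mathcal A||\Omega|)^k\,\mathrm{poly}(N,k)$.

Follow its optimal policy for $k$ steps, guess the state, and then play the optimal MDP policy along the simulated trajectory. Reward is lost only if the guess is wrong, so the loss is at most $e_k$. □

### 5.2 Lower bound

For enough-observable QDET-POMDPs and fixed $\varepsilon$, Corollary 2 makes the same algorithm polynomial. Two variables already rule this out under Gap-ETH [3, 10]. That hypothesis asserts that, for some constants $c,C,g>0$, no $O(2^{cn})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and at most $Cn$ clauses from those in which every assignment falsifies at least a fraction $g$ of the clauses.

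**THEOREM 8.** *Under Gap-ETH there is $\varepsilon>0$ such that no $N^{o(\log\log N)}$-time algorithm approximates within $\varepsilon$ the optimal value of factored* QDET-POMDP*s with $\mu=2$. This holds even when every report is correct, in which case $K=3$.*

PROOF. We check a hidden random clause, as in [11, 6], and hide it by refreshing XOR shares, as in [8]. Here all the randomness must come from the initial state.

Split the Boolean variables into $T=\lfloor\frac12\log_2n\rfloor$ blocks of size at most $\lceil n/T\rceil$. An action is a string of $\lceil n/T\rceil$ bits. A word $\omega$ of $\ell=O(\log n)$ bits encodes a clause and a flag. Let $w_t=(2^{T-t}-1)\ell$, so that $w_t=\ell+2w_{t+1}$. At level $t$ the two state variables are
$$(t,\ \omega\oplus r,\ x)\quad\text{and}\quad(t,\ r,\ y),\qquad r\in\{0,1\}^\ell,\quad x,y\in\{0,1\}^{w_t}.$$
Initially $t=0$, the flag is off, and the clause and $r,x,y$ are uniform and independent.

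At level $t<T$, the action is read as an assignment to block $t+1$. The transition recovers $\omega$ and sets the flag if this assignment satisfies the clause. It then cuts $x\oplus y$ into the next triple $(r,x,y)$ and raises the level. States of level $T$ are absorbing and pay the flag. Ill-formed pairs are absorbing, and all other rewards are zero.

By induction, on arrival at each level the triple $(r,x,y)$ is uniform given the clause and the past observations. Indeed, either state variable is then uniform apart from its level, and $x\oplus y$ remains uniform after that variable is read. The observations, and hence the actions, are therefore independent of the clause. So the optimal value is $\gamma^T$ times the largest satisfiable fraction of clauses.

Take $\gamma=1-1/(2T)$, so that $\gamma^T\ge\frac12$, and take $\varepsilon=g/5$. There are $2^{O(\sqrt n\log n)}$ states, so $N=2^{\Theta(n/\log n)}$ and $N^{o(\log\log N)}=2^{o(n)}$. □

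## 6. EFFICIENCY OF THE BOUNDS

The pairwise argument used in [2] gives $e_k\le|\mathcal S|(1-\Delta_{\min})^k$ in a QDET-POMDP, where $\Delta_{\min}$ is the least squared Hellinger distance between the observation laws of two states. Table 1 compares the resulting horizons with ours.

| Model | Pairwise comparison | This paper |
|---|---|---|
| Enough-observable | $O(\ln\lvert\mathcal S\rvert)$ | $O(1)$, with exact error |
| $(\mu,d)$-factored | $O(\mu^2\ln d)$ | $(1+o(1))k^\star$, sharp |
| $K$-identifying | $O(K\ln\lvert\mathcal S\rvert)$ | $O(K\ln\ln\lvert\mathcal S\rvert)$, tight |

Table 1: Horizons for fixed $\theta,\varepsilon,\delta$ and $\eta=0$.

For bounded $K$ and fixed accuracy, the planning time falls accordingly from $N^{O(\log N)}$ to $N^{O(\log\log N)}$.

Theorem 4 also corrects the factored bound of [1]. For $d=2$, Theorem 2 and Corollary 3 of that paper would give a horizon $O(\mu)$. This cannot hold, because $O(\mu)$ readings of a uniform motionless state leave some variable unread with probability tending to 1. For $d=2$, our lower bound uses the very sensor analyzed there, whose true worst-case horizon is therefore $(1+o(1))\mu\ln^2\mu/(2\Lambda)$.

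## 7. DISCUSSION

These results have some limitations.

First, they concern the worst case of each class. A particular model may converge faster, and pairwise comparison can beat Theorem 6 when $\Delta_{\min}$ is much larger than $1/K$. The constant $2^{15}$ and the prefactor in Proposition 3 have not been optimized.

Second, Theorem 4 is asymptotic, and its lower bound uses transitions that merge states. We do not determine the threshold for permutation dynamics.

Last, the observer must know the actions taken. The results apply to a team that shares its history. They do not apply directly to agents with private histories, for whom the actions of the others are a further source of randomness.

## 8. CONCLUSION AND FUTURE WORK

We determined how long uncertainty can survive deterministic dynamics. Under enough-observability, two states are exactly the worst case, with or without slips. Under factored observability, identification has a sharp threshold at $k^\star$. For general sensors, motion costs at most a factor of order $\ln\ln|\mathcal S|$, and under Gap-ETH this factor is also unavoidable in the exponent of planning. The width of the threshold window, permutation dynamics and private histories remain to be studied.

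## 10. APPENDIX A

PROOF OF COROLLARY 2(b). The sequence $E_k$ is nonincreasing, because $M_1\ge\frac12$ and $G^k\varphi$ is nondecreasing. Let $E_\infty$ be its limit.

In the extremal two-state model, the error after observation $t$ is $x_t=1-M_t$. The error just before it is
$$x_t'=\min\{\tfrac12,\ x_{t-1}+\eta(1-x_{t-1})\}.$$
An observation made at error $x\le\frac12$ lowers $h$ in expectation by $\iota(x)=h(q+(2\theta-1)x)-h(q)$. By Taylor's theorem,
$$\Lambda x-\frac{(2\theta-1)^2x^2}{2\theta q}\le\iota(x)\le\Lambda x .$$
It lowers $x(1-x)$ in expectation by the variance of the posterior, which is
$$\frac{(2\theta-1)^2x^2(1-x)^2}{u(1-u)}\ge(2\theta-1)^2x^2 .$$
So it lowers $V(x)=h(x)+x(1-x)/(2\theta q)$ by at least $\Lambda x$.

The function $V$ is concave and increasing on $[0,\frac12]$ with $V(0)=0$, so $V(x'_t)\le V(x_{t-1})+V(\eta)$. Summing over $t$ and using $\mathrm Ex_t'\ge E_t\ge E_k$ for $t\le k$ gives
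$$\Lambda E_k\le V(\eta)+V(\tfrac12)/k .$$
With $L=\ln(1/\eta)$, this yields $\Lambda E_\infty\le\eta L+O(\eta)$.

Conversely, for all large $t$, Markov's inequality gives $x_{t-1}\le\eta L^2$ with probability $1-O(1/L)$. On this event $h(x_t')-h(x_{t-1})\ge(1-o(1))\eta L$, and the difference is always nonnegative. On the other hand,
$$\mathrm E[h(x'_t)-h(x_t)]=\mathrm E\,\iota(x_t')\le\Lambda(E_{t-1}+\eta).$$
Since $h$ is bounded, averaging over $t$ gives $\Lambda(E_\infty+\eta)\ge(1-o(1))\eta L$. □

## 11. APPENDIX B

PROOF OF THEOREM 4, UPPER BOUND FOR CONSTANT $\mu$. We follow the surprisal $\sigma_t=-\ln\boldsymbol b^t(s^t)$. Condition on the history before step $t$. Let $c$ be the predicted belief, $s=s^t$, and $\sigma=-\ln c(s)\le\sigma_{t-1}$. Let $Q_i$ be the predicted law of $y$ given the index $i$. With $\ln^+=\max(\ln,0)$, define
$$g_i=\min\{\sigma,-\ln Q_i(s_i)\},\qquad\xi=\ln2+\ln^+\frac{Q_i(y)}{\Pr(y\mid s,i)},\qquad\xi'=\ln^+\frac{\prod_lQ_l(s_l)}{c(s)} .$$
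Both ratios have expectation at most 1, so $\mathrm E\xi\le2$ and $\mathrm E\xi'\le1$. Bayes' rule and the definitions give
$$\sigma_t\le\sigma-g_i\mathbf 1_{y=s_i}+\xi,\qquad\sum_lg_l\ge\sigma-\xi'.$$

Fix $\tau\in(0,1)$. The function $x^\tau$ is concave and subadditive, so
$$\frac1\mu\sum_l(\sigma-g_l)^\tau\le(1-1/\mu)^\tau\sigma^\tau+\xi'^{\,\tau}.$$
Given $s$ and $i$, the report is correct with probability at least $\theta$. Hence
$$\mathrm E\sigma_t^\tau\le r_\tau\,\mathrm E\sigma_{t-1}^\tau+3,\qquad r_\tau=q+\theta(1-1/\mu)^\tau<1.$$
Also $\mathrm E\sigma_0^\tau\le(\mu\ln d)^\tau$. At time $t_1=\lceil\tau\ln(\mu\ln d)/\ln(1/r_\tau)\rceil$ we thus have $\mathrm E\sigma_{t_1}^\tau\le C_\tau:=1+3/(1-r_\tau)$.

As $\tau\to0$, $\ \tau^{-1}\ln(1/r_\tau)\to\theta\ln\frac\mu{\mu-1}$. We may therefore fix $\tau$ so that $t_1\le(1+\zeta/2)k^\star$ for large $d$.

Fix $L\ge1$. Except with probability $C_\tau L^{-\tau}$, the state at time $t_1$ belongs to the list $\{s:\boldsymbol b^{t_1}(s)\ge e^{-L}\}$. Condition on the history and on this membership. The future is then a factored model whose prior has entropy at most $L$. Use the best guess for that model. At least $\zeta k^\star/2\to\infty$ steps remain, so (5) with $U=L$ shows that its error tends to 0 uniformly. Hence $\limsup\,\sup e_{\lceil(1+\zeta)k^\star\rceil}\le C_\tau L^{-\tau}$. Let $L\to\infty$. □

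## 12. APPENDIX C

The lower bound uses a standard smoothed form of the leftover hash lemma [7].

**LEMMA 9.** *Let $X$ be uniform on a finite set $A$, and let the finite variable $Z$ have conditional law $P(\cdot\mid X)$. For every law $Q$, real $L$ and finite set $B$, there is $g:A\to B$ such that $(g(X),Z)$ is within total variation distance*
$$\Pr\big(P(Z\mid X)>e^LQ(Z)\big)+\tfrac12\sqrt{e^L|B|/|A|}$$
*of $(U,Z)$, where $U$ is uniform on $B$ and independent of $Z$.*

PROOF. Delete from the joint law the pairs with $P(z\mid x)>e^LQ(z)$. The remaining masses satisfy $\pi(x,z)\le e^LQ(z)/|A|$. For a uniformly random $g$, the mass sent to $(v,z)$ has mean $\sum_x\pi(x,z)/|B|$ and variance at most $e^LQ(z)\Pr(z)/(|A||B|)$. By Cauchy–Schwarz, the standard deviations sum to at most $\sqrt{e^L|B|/|A|}$. Some $g$ therefore achieves this $\ell_1$ error. Restoring the deleted mass adds at most twice that mass. □

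PROOF OF THEOREM 4, LOWER BOUND. The sensor is correct with probability exactly $\theta$. Otherwise it reports 0 for a nonzero value, and 1 for the value 0. The actions are all the maps $\mathcal S\to\mathcal S$. Fix $\kappa\in(0,\frac12)$. The policy has two stages, one for each term of $k^\star$.

*Stage 1: large values.* Let $C_w=\{1,\dots,2^w\}^\mu$ and $w_0=\lfloor\log_2(d-1)\rfloor$. Start from the uniform belief on $C_{w_0}$.

When the belief is uniform on $C_w$, a report 0 carries no information, and the policy then plays the identity. A nonzero report reveals one variable. The policy then maps the $2^{(\mu-1)w}$ remaining states evenly onto $C_{w'}$, where $w'=\lfloor(1-1/\mu)w\rfloor$. Nonzero reports occur independently with probability $\theta$, and after $n$ of them,
$$w\ge(1-1/\mu)^nw_0-\mu .$$

Let $J$ be the largest integer $J\ge0$ with $(1-1/\mu)^Jw_0\ge2\mu$, or 0 if there is none. Then $J/\theta$ differs from the second term of $k^\star$ by $O(\mu\ln\mu)=o(k^\star)$. Passing to a subsequence, either $J\to\infty$ or $J$ is bounded.

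Suppose $J\to\infty$, and run this stage for $\lfloor(1-2\kappa)J/\theta\rfloor$ steps. With probability $1-o(1)$, at most $(1-\kappa)J$ reports are nonzero, and then
$$w\ge2\mu(1-1/\mu)^{-\kappa J}-\mu\ge\mu .$$
If $\mu$ is constant, then necessarily $J\to\infty$, and this lower bound on $w$ tends to infinity. The error then tends to 1, and taking $2\kappa<\zeta$ finishes that case.

From now on $\mu\to\infty$. Let $A_r\subset\{0,1\}^\mu$ be the set of vectors with $r$ ones, and let $r_0=\lfloor\mu^{1-\kappa}\rfloor$. If $J\to\infty$, the first action after Stage 1 maps the remaining states, of which there are at least $2^{\mu^2}$ with probability $1-o(1)$, as evenly as possible onto $A_{r_0}$. As $|A_{r_0}|\le2^\mu$, the result is uniform and independent of the history, up to total variation $o(1)$. If $J$ is bounded, omit Stage 1 and start uniformly on $A_{r_0}$.

*Stage 2: sparse vectors.* Let $r_{j+1}=\lfloor(1-\kappa)r_j\rfloor$. Run one phase for each $j$ with $r_j\ge\mu^\kappa$, which makes $O(\ln\mu)$ phases. Put
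$$x_j=\kappa r_j\ln(\mu/r_j),\qquad n_j=\big\lfloor(1-2\kappa)\,\kappa\,\mu\ln(\mu/r_j)/\Lambda\big\rfloor .$$
In phase $j$ the state $X\in A_{r_j}$ is held fixed for $n_j$ observations $Z$. The first action of the next phase applies a map $g_j:A_{r_j}\to A_{r_{j+1}}$, which we now choose.

Suppose $X$ is uniform, and let $Q$ be the law of $n_j$ observations of the zero vector. Then $\ln(P(Z\mid X)/Q(Z))$ is a sum of $n_j$ independent terms. Each equals $\lambda$ with probability $\theta r_j/\mu$, equals $-\lambda$ with probability $qr_j/\mu$, and is 0 otherwise. The sum has mean at most $(1-2\kappa)x_j$ and variance at most $\lambda^2x_j/\Lambda$. By Chebyshev's inequality, it exceeds $L=(1-\kappa)x_j$ with probability at most $\lambda^2/(\Lambda\kappa^2x_j)$.

For large $\mu$ we also have
$$\ln\frac{|A_{r_j}|}{|A_{r_{j+1}}|}\ge\kappa r_j\ln\Big(\frac\mu{r_j}-1\Big)\ge(1-\kappa/2)\,x_j .$$
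Lemma 9 thus provides a map $g_j$ with error at most
$$\frac{\lambda^2}{\Lambda\kappa^2x_j}+\tfrac12e^{-\kappa x_j/4}=O(\mu^{-\kappa}).$$

Total variation does not increase under a common kernel, so these errors add over the phases, and their sum is $o(1)$. At the end of the last phase, the function $g_j(X)$ of the current state is therefore within $o(1)$ of being uniform on at least $\mu$ points and independent of the whole history. Every guess of the state then succeeds with probability $o(1)$.

It remains to count the steps. The numbers $\ln(\mu/r_j)$ run from $(\kappa+o(1))\ln\mu$ to $(1-\kappa+o(1))\ln\mu$, in increments of $(1+o(1))\ln\frac1{1-\kappa}$. Hence
$$\sum_jn_j=(1+o(1))\,\frac{\kappa(1-2\kappa)^2}{\ln\frac1{1-\kappa}}\cdot\frac{\mu\ln^2\mu}{2\Lambda}.$$
The factor depending on $\kappa$ tends to 1 as $\kappa\to0$. For small $\kappa$, the two stages together eventually last at least $(1-\zeta)k^\star$ steps. Since $e_t$ is nonincreasing, $e_{\lfloor(1-\zeta)k^\star\rfloor}\to1$. □
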